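# Robust Outlier Arm Identification with the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Robust Outlier Arm Identification (ROAI): among $n$ arms, find those whose means exceed the median of all means by more than $k$ median absolute deviations. Zhu, Katariya and Nowak bounded the sample complexity by a sum of inverse squared gaps, matched this bound on a restricted family of instances, and asked for a tight instance-dependent lower bound. We give a new algorithm whose bound, up to logarithmic factors, is never larger than theirs and can be smaller by a factor of $n$. We also prove a lower bound for every Gaussian instance and every $k\ge1$. It shows that our algorithm is within a factor $\tilde O(n^{1/11})$ of every correct algorithm, including one designed for the given means up to relabeling. Finally, we prove that no algorithm achieves an exponent smaller than $1/11$. This determines the optimal competitive ratio of ROAI up to logarithmic factors.

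## 1 Introduction

In pure exploration, a learner samples from $n$ unknown distributions (arms) until it can answer a question about their means with high confidence. In outlier identification, the learner must find the arms whose means are unusually large compared with the rest. The cut-off depends on all the means, so it must be learned too. Zhuang et al. (2017) built the cut-off from the mean and standard deviation. Zhu et al. (2020) used the median and the median absolute deviation (MAD), which a few extreme arms cannot corrupt.

The algorithms of Zhu et al. locate the median and the MAD through confidence intervals for individual arms. Their bound therefore charges for every arm close to either quantity. But an order statistic depends only on *how many* arms lie on each side of a point, and such counts can often be certified from a small random subset of the arms. We show how to exploit this at all scales at once, and we determine how close to instance optimality any algorithm can come.

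### 1.1 Contributions and Paper Organization

Section 2 defines the problem and the instance-wise benchmark $\mathrm{OPT}$. Section 3 presents our algorithm, `ROAICount`. Section 4 introduces a complexity measure $H(y)$, proves that $\tilde O(H(y))$ samples suffice, and compares this with the bound of Zhu et al. Section 5 proves that every instance requires $\tilde\Omega(H(y)/n^{1/11})$ samples, and that every algorithm exceeds $\mathrm{OPT}$ by a factor $\tilde\Omega(n^{1/11})$ on some instance. Section 6 lists open problems. The proofs are in the Appendix.

### 1.2 Related Work

The closest work is Zhu et al. (2020), and we know of no later improvement of its bound for ROAI. General-purpose methods are optimal as the error probability $\delta$ tends to zero (Garivier & Kaufmann, 2016). For general Gaussian identification problems, Chen, Gupta, Li, Qiao and Wang (2017) use $O(\mathrm{Low}\cdot(\log\frac1\delta+n^3+n\log\frac1d))$ samples. Here $\mathrm{Low}\cdot\log\frac1\delta$ is the change-of-measure lower bound and $d$ is the distance to the nearest alternative. They also construct problems on which no single algorithm is close to instance optimal.

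Our benchmark is that of Chen & Li (2016). For best-arm identification, one algorithm attains it up to a constant factor and a doubly logarithmic term (Aronow et al., 2026). Its analogue in query complexity is the unlabeled certificate (Grossman et al., 2020; Ben-Eliezer et al., 2023).

Several of our ingredients have precedents. Random subsets of arms are used for the mean-based threshold by Zhang et al. (2020), and for the median of an infinite reservoir by Wang et al. (2022). Refining fewer items at finer scales is the idea of multilevel Monte Carlo with selective refinement (Elfverson et al., 2016). Our counting of rounds follows the analysis of LUCB (Kalyanakrishnan et al., 2012). Lower bounds by exchanging arms appear in Simchowitz et al. (2017) and Chen, Li & Qiao (2017). The separation in Theorem 4 combines a collision test (Goldreich & Ron, 2011) with the verify-or-fall-back scheme of Chen, Gupta et al.

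## 2 Problem Setting and Notations

There are $n=2m-1\ge3$ arms, and arm $i$ has 1-subgaussian rewards with mean $y_i\in\mathbb R$. A subscript $(j)$ denotes the $j$-th largest value. With $\mathrm{AD}_i=|y_i-y_{(m)}|$ and a given $k\ge1$, the outlier threshold is
$$\theta(y)=y_{(m)}+k\cdot \mathrm{AD}_{(m)}.$$
A vector $y$ is an *instance* if no coordinate equals $\theta(y)$. Its outlier set is $S_o=\{i:y_i>\theta(y)\}$, and $n_1(y)=|S_o|$.

An algorithm is $\delta$-PAC if it returns $S_o$ with probability at least $1-\delta$ on every instance. We take $\delta\le0.1$ and write $\tau$ for the number of pulls. By convention, every algorithm pulls each arm at least once.

For lower bounds the rewards are $\mathcal N(y_i,1)$, and the benchmark is
$$\mathrm{OPT}(y,\delta)=\inf_{\mathcal A}\frac1{n!}\sum_{\pi}\mathbb E_{\pi y}[\tau_{\mathcal A}].$$
Here $\pi$ runs over relabelings of the arms, and $\mathcal A$ runs over algorithms that are $\delta$-PAC on all Gaussian instances. The algorithm may be chosen with $y$ in mind.

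The *cuts* of an instance $z$ are the points of
$$\mathcal C(z)=\{z_{(m)}-\mathrm{AD}_{(m)},\ z_{(m)},\ z_{(m)}+\mathrm{AD}_{(m)},\ \theta(z)\},$$
with the deviations computed from $z$. They split $\mathbb R$ into at most nine *cells*: the cuts themselves and the remaining open intervals.

**Lemma 1.** *Let $z$ be an instance. If $x\in\mathbb R^n$ has as many coordinates as $z$ in every cell of $\mathcal C(z)$, then $x$ is an instance and $n_1(x)=n_1(z)$.*

The letters $c,C,C_0,C_1,\dots$ denote positive universal constants, which in particular do not depend on $k$.

## 3 Algorithms

We first determine the number $n_1(y)$, and then find the $n_1(y)$ best arms. Section 3.1 builds confidence intervals (CIs) for counts of arms, and Section 3.2 gives the sampling rule.

### 3.1 Construction of Confidence Intervals

Fix an integer $J\ge\log_2n$ and let $\lambda=C_0J$, where $C_0$ is a large integer.

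**Arms.** An arm reaches *level* $j\in\{0,\dots,J\}$ after $t_j=8\lambda4^j$ pulls. At that moment we form the closed interval of radius $2^{-j-1}$ around its empirical mean. Let $I_{i,j}$ be the intersection of these intervals for arm $i$ over levels $0,\dots,j$. We imagine all rewards drawn in advance, so $I_{i,j}$ is defined even if it is never observed. Each arm also receives an independent *priority* $u_i$, uniform on $(0,1)$.

**The tree of a set of cuts.** Let $\mathcal C$ have at most four points. Its level-$j$ *clusters* are obtained by splitting it at every gap larger than $2^{-j}$. The tree $\mathcal T(\mathcal C)$ has three kinds of nodes, each with a set of arms.

- The *root* has level $-1$, window $\mathbb R$ and arm set $[n]$.
- For $0\le j\le J$, each level-$j$ cluster $\kappa$ gives a *cluster node* $v=(j,\kappa)$ with window and arm set
$$W_v=[\min\kappa-2^{-j},\ \max\kappa+2^{-j}],\qquad S_v=\{i:I_{i,j}\cap\kappa\ne\emptyset\}.$$
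Its parent is the level-$(j-1)$ cluster containing $\kappa$, or the root if $j=0$.
- Each of these nodes $v$, of level $j$, has a *leaf* child for every cell $\gamma$ that meets its window. The arm set of the leaf is $\{i\in S_v:I_{i,j+1}\subseteq\gamma\setminus\mathcal C\}$ if $j<J$, and $\{i\in S_v:y_i\in\gamma\}$ if $j=J$.

Windows are nested along the tree, and a level-$j$ cluster node has a window of length at most $5\cdot2^{-j}$.

**Counts.** For $v=(j,\kappa)$ with $j<J$, consider the arms whose current level is at most $j$ and whose current interval meets $\kappa$. Let $p_v$ be their smallest priority. Put $p_v=1$ if there is no such arm, and also at the root.

An arm with $u_i<p_v$ has either reached level $j+1$ or is known to lie outside $S_v$. So for each child $w$ of $v$ we observe $X_w=|\{i\in S_w:u_i<p_v\}|$. The CI for $|S_w|$ is
$$\mathcal I_w=\begin{cases}\{X_w\}&\text{if }p_v=1,\\ \{N\ge0:\ |\sqrt{p_vN}-\sqrt{X_w}|\le\sqrt\lambda\}&\text{otherwise.}\end{cases}$$
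Children of level-$J$ nodes have no CI.

**Definition 1.** An instance $z$ is *plausible* if the nodes of $\mathcal T(\mathcal C(z))$ can be given nonnegative integer weights $N'_w$ such that:

1. the weight of each non-leaf is the sum of the weights of its children;
2. $N'_w\in\mathcal I_w$ whenever this CI is defined;
3. for each cell $\gamma$, the leaves with cell $\gamma$ have total weight $|\{i:z_i\in\gamma\}|$.

Only finitely many trees, CIs and cell counts can occur at any time, so the plausible values of $n_1$ can be found by a finite search. We do not optimize computation.

### 3.2 Algorithms

**Algorithm 1: `Trial`$(J)$**

1. Draw the priorities and bring all arms to level $0$.
2. While there are plausible $z,z'$ with $n_1(z)\ne n_1(z')$, choose such a pair and play one round. For each cut in $\mathcal C(z)\cup\mathcal C(z')$ and each $0\le j<J$, consider the arms currently at level $j$ whose interval contains that cut, and select the one of smallest priority, if any. Pull each selected arm once.
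3. Let $h$ be the common value of $n_1$ on plausible instances, and let $R=[n]$.
4. For $j=0,\dots,J$, bring the arms of $R$ to level at least $j$ and compare their intervals $I_{i,j}$. Accept each arm whose interval lies strictly above at least $|R|-h$ others. Reject each arm whose interval lies strictly below at least $h$ others. Remove these arms from $R$, and reduce $h$ by the number accepted.
5. If $R=\emptyset$, return the accepted arms.

A trial ends without an answer if it would exceed $2^J$ pulls. It also does so if an interval is empty, no instance is plausible, or a round selects no arm.

**Algorithm 2: `ROAICount`$(\delta)$**

For $J=\lceil\log_2n\rceil,\lceil\log_2n\rceil+1,\dots$, run $\lceil4\log(4J^2/\delta)\rceil$ independent copies of `Trial`$(J)$. If more than half return the same set, stop and return it.

## 4 Analysis

Section 4.1 states the guarantees, and Section 4.2 compares them with earlier bounds.

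### 4.1 Correctness and Sample Complexity

**Lemma 2.** *In each trial there is an event $\mathcal E$ of probability at least $0.99$ on which:*

1. *$y_i\in I_{i,j}$ for all $i$ and $j$;*
2. *$|S_w|\in\mathcal I_w$ at all times, for all sets of cuts and all nodes that have a CI;*
3. *$y$ is plausible at all times.*

**Theorem 1 (Correctness).** *`ROAICount` is $\delta$-PAC.*

Our complexity measure is the least sampling budget that exposes every perturbation of the answer. For a budget $b\in[1,\infty)^n$ and a nonempty bounded set $W\subset\mathbb R$, put
$$\phi_b(W)=\min_{i\in[n]}\ b_i\cdot\operatorname{diam}(W\cup\{y_i\})^2 .$$
Informally, this is the fraction of the arms in $W$ that can be examined to accuracy $\operatorname{diam}W$. The minimum appears because arms must be treated alike until they have been told apart. Note that $\phi_b$ is monotone in $W$ and scales linearly with $b$.

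**Definition 2.** A *perturbation* of $y$ consists of a vector $x\in\mathbb R^n$ and at most 72 *transfers* $(A,B,s)$. Here $A,B\subseteq[n]$, $s$ is an integer with $|A|=|B|\ge s\ge1$, and all the sets $A$ and $B$ of all transfers are pairwise disjoint.

An *outcome* is obtained from $x$ by choosing, for each transfer, $s$ arms of $A$ and giving each of them the value $x_i$ of some $i\in B$. The perturbation is *decisive* if every outcome $x'$ is an instance with $n_1(x')\ne n_1(y)$. Its *cost* is
$$\sum_{i=1}^n\phi_b(\{x_i,y_i\})+\sum_{(A,B,s)}\Big(1+\frac{s^2}{|A|}\Big)\,\phi_b\big(\{x_i,y_i:i\in A\cup B\}\big).\tag{1}$$
A budget $b$ is *sufficient* if every decisive perturbation costs at least $1$.

The number 72 allows one transfer for each ordered pair of cells. The first sum in (1) plays the role of the usual change-of-measure cost. The second reflects that $s$ arms can be hidden among $|A|$ similar arms at a price proportional to $1+s^2/|A|$ instead of $s$.

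Let $\Gamma_i$ be the distance from $y_i$ to the nearest mean on the other side of $\theta(y)$, with $\Gamma_i=\infty$ if there is none. Define
$$H(y)=\inf\Big\{\sum_ib_i:\ b\text{ is sufficient}\Big\}+\sum_i\Gamma_i^{-2}.$$

**Theorem 2 (Sample Complexity).** *On every instance, the number of pulls of `ROAICount` is at most*
$$C\,H(y)\log^{14}\!\big(H(y)\big)\log(1/\delta),$$
*both in expectation and with probability at least $1-\delta$.*

### 4.2 Comparison to Previous Work

Let $\Delta=\min_i|y_i-\theta(y)|$ and $\Delta_i^*=\max\{\Delta,\operatorname{dist}(y_i,\mathcal C(y))\}$. These are the gaps of Zhu et al. (2020), whose Theorem 2 gives the bound
$$Ck^2\sum_i\frac{\log(nk/\delta\Delta_i^*)}{(\Delta_i^*)^2}.\tag{2}$$

**Proposition 1.** *Every instance satisfies $H(y)\le n+Ck^2\sum_i(\Delta_i^*)^{-2}$. Moreover, let $k=3$, let $n$ be large, and place one arm at $\theta+\Delta$, where $1/n\le\Delta\le1/2$. Then:*

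| The other $n-1$ means | $\sum_i(\Delta_i^*)^{-2}$ | $H(y)$ |
|---|---|---|
| (a) three equal groups at $-1,0,1$ | $n/\Delta^2$ | $O(n+\Delta^{-2})$ |
| (b) equally spaced in $[-2,2]$ | $\Theta(n/\Delta)$ | $O(n+\Delta^{-2}\log(1/\Delta))$ |

At $\Delta=n^{-1/2}$, the bound (2) has order $n^2$ in (a) and $n^{3/2}$ in (b), up to logarithms. Theorem 2 gives $\tilde O(n)$ in both cases. In particular, (2) can exceed $\mathrm{OPT}$ by a factor $\tilde\Omega(n)$.

Our logarithmic factors are larger than those in (2). Interleaving the two algorithms, each with error probability $\delta/2$, achieves the smaller bound up to a constant. Zhu et al. also suggest computing the threshold from a random subset of the arms. That heuristic may change the outlier set, whereas `ROAICount` returns $S_o$ itself.

## 5 Lower Bound

The matching lower bound of Zhu et al. assumes $k\ge2$, an isolated median and MAD, and two arms close to each side of $\theta$. The next theorem needs no such assumption.

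**Theorem 3.** *For every $k\ge1$ and every Gaussian instance $y$,*
$$H(y)\le C\,n^{1/11}\,\mathrm{OPT}(y,\delta)\log^4\mathrm{OPT}(y,\delta).$$

Since $\mathrm{OPT}\ge n$, Theorems 2 and 3 combine as follows.

**Corollary 1.** *On every Gaussian instance, `ROAICount` satisfies*
$$\mathbb E_y[\tau]\le C\,n^{1/11}\,\mathrm{OPT}(y,\delta)\,\log^{18}\!\big(\mathrm{OPT}(y,\delta)\big)\log(1/\delta).$$

The exponent $1/11$ cannot be lowered by any algorithm.

**Theorem 4.** *Let $k\ge1$ and let $n\ge C$ be odd. For every $\delta$-PAC algorithm there is a Gaussian instance $y$ with*
$$\frac1{n!}\sum_\pi\mathbb E_{\pi y}[\tau]\ge c\,n^3\qquad\text{and}\qquad\mathrm{OPT}(y,\delta)\le C\,n^{3-1/11}\log^2(n/\delta).$$

This answers the question of Zhu et al. at fixed $\delta$. No lower bound valid for all $\delta$-PAC algorithms can be matched, up to logarithmic factors, by one algorithm on all instances. The smallest possible loss is $n^{1/11}$ up to logarithmic factors.

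Here is the origin of the exponent. Suppose about $V$ arms lie at distinct positions just above a large cluster, and $\sqrt V$ more of them would move the median. To count them, one must examine a constant fraction of the cluster, at a cost of $n$ units. An algorithm that knows the positions can instead look for an arm at an unexpected position, or for two arms at the same position. It needs only a fraction $V^{-1/4}$ of the cluster, plus $V^{5/2}$ units to separate nearby arms. The two terms balance at $V=n^{4/11}$, with total $n^{10/11}$. Theorem 3 shows that no other use of the known means saves more.

## 6 Conclusion

Certifying counts from random subsets of arms improves the sample complexity of ROAI by a factor of up to $\tilde\Omega(n)$, and attains the optimal competitive ratio $\tilde\Theta(n^{1/11})$.

Three questions remain. We have not optimized the powers of the logarithms. The factor $\log(1/\delta)$ in Corollary 1 is wasteful for very small $\delta$, and the optimal ratio as a joint function of $n$ and $\delta$ is open. We also lack a formula for $\mathrm{OPT}$ itself that is tight up to logarithmic factors.

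## References

- Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- Ben-Eliezer, O., Grossman, T., and Naor, M. On the instance optimality of detecting collisions and subgraphs. arXiv:2312.10196, 2023.
- Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
- Chen, L. and Li, J. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. COLT, 2016.
- Chen, L., Li, J., and Qiao, M. Nearly instance optimal sample complexity bounds for top-k arm selection. AISTATS, 2017.
- Elfverson, D., Hellman, F., and Målqvist, A. A multilevel Monte Carlo method for computing failure probabilities. SIAM/ASA J. Uncertainty Quantification, 2016.
- Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. COLT, 2016.
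- Goldreich, O. and Ron, D. On testing expansion in bounded-degree graphs. In *Studies in Complexity and Cryptography*, 2011.
- Grossman, T., Komargodski, I., and Naor, M. Instance complexity and unlabeled certificates in the decision tree model. ITCS, 2020.
- Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.
- Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
- Wang, Y., Baharav, T., Han, Y., Jiao, J., and Tse, D. Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743, 2022.
- Zhang, X., Zhuang, H., Zhang, S., and Zhou, Y. Adaptive double-exploration tradeoff for outlier detection. AAAI, 2020.
- Zhu, Y., Katariya, S., and Nowak, R. Robust outlier arm identification. ICML, 2020.
- Zhuang, H., Wang, C., and Wang, Y. Identifying outlier arms in multi-armed bandit. NeurIPS, 2017.

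## A Correctness Analysis: Proof of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Whether the median equals $\mu$ is determined by the numbers of coordinates in $[\mu,\infty)$ and $(\mu,\infty)$. Given this, whether the MAD equals $r$ is determined by the numbers in $[\mu-r,\mu+r]$ and $(\mu-r,\mu+r)$. So $\theta(x)=\theta(z)$, and the numbers of coordinates at and above this cut agree. ∎

**Proof of Lemma 2.** By the subgaussian tail bound, item 1 fails with probability at most $2n(J+1)e^{-\lambda}$.

Condition on rewards for which item 1 holds. The priorities remain independent and uniform. Let $w$ have a parent of level $j<J$. The set $S_w$ is determined by $j$, by the positions of the cuts relative to the at most $4n$ interval endpoints of levels $j$ and $j+1$, and by a bounded number of choices of clusters and cells. So only $O(Jn^4)$ sets occur as the cuts vary.

For a binomial variable $X$ with mean $\mu$, Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
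$$\mathbb P\big(|\sqrt X-\sqrt\mu|\ge t\big)\le2e^{-t^2}.$$
Apply this with $t=\sqrt\lambda-1$ to $|\{i\in S_w:u_i<p\}|$, for all the sets and all $p\in\{0,1/n,\dots,1\}$. The count is monotone in $p$, and $\sqrt{p|S_w|}$ changes by at most $1$ between consecutive grid points. So the deviation is at most $\sqrt\lambda$ for all $p\in[0,1]$, which gives item 2. As $n\le2^J$, the total failure probability is at most $0.01$ for large $C_0$.

Under item 1, the intervals of each arm are nonempty and nested, and $I_{i,j}$ meets at most one level-$j$ cluster. Hence the arms of $S_v$ have their means in $W_v$, the children of $v$ partition $S_v$, and the arms of a leaf have their means in its cell. The weights $N'_w=|S_w|$ then prove item 3. ∎

**Proof of Theorem 1.** On $\mathcal E$, line 3 sets $h=n_1(y)$. By induction on $j$, every decision in line 4 is then correct. So a trial returns a wrong set with probability at most $0.01$. By Hoeffding's inequality, stage $J$ returns a wrong set with probability at most $\delta/(4J^2)$, and these probabilities sum to less than $\delta$. The algorithm stops almost surely by Theorem 2, because $H(y)<\infty$ by Proposition 1. ∎

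## B Sample Complexity Analysis: Proof of Theorem 2

Write $H=H(y)$ and fix a sufficient $b$ with $\sum_ib_i\le2H$. Put $L=144J$ and $\epsilon=L^{-9}$. Every tree has at most $10(4J+5)\le L$ nodes. We work on $\mathcal E$.

For a plausible $z$ with weights $N'_w$, write
$$N_w=|S_w|,\qquad D_w=N'_w-N_w,\qquad \bar N_w=\max\{N_w,N'_w\}.$$
For a cluster node $v$, write $\phi_v=\phi_b(W_v)$. The root and its children have $D_w=0$.

### B.1 From a Plausible Instance to a Cheap Perturbation

**Lemma 3.** *Suppose that:*

- *(B1) if $w$ is a child of a cluster node $v$ of level less than $J$ and $D_w\ne0$, then $\phi_v\le\epsilon$ and $\phi_vD_w^2\le\epsilon\bar N_w$;*
- *(B2) $\phi_vN_v\le\epsilon$ for every cluster node $v$ of level $J$.*

*Then there is a perturbation of cost less than $1$ whose outcomes all have the same counts as $z$ in the cells of $\mathcal C(z)$.*

*Proof.* **Step 1: pruning.** Call a cluster node *light* if $\phi_v\bar N_v\le1/(4L)$. Every level-$J$ cluster node $v$ is light. Indeed, if $N'_v\le2N_v$, then (B2) gives $\phi_v\bar N_v\le2\epsilon$. Otherwise $D_v\ge\bar N_v/2$, and (B1) at the parent of $v$, together with monotonicity of $\phi_b$, gives $\phi_v\bar N_v\le4\epsilon$.

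Delete all proper descendants of light nodes. Call the leaves of the remaining tree *terminals*, and its other nodes *heavy*. A terminal is either light or an original leaf. By (B1), every child $w$ of a heavy node $v$ satisfies
$$|D_w|\le\sqrt{4L\epsilon}\,\bar N_v=2L^{-4}\bar N_v.\tag{3}$$

**Step 2: pools.** Regard an original leaf $w$ as offering $N'_w$ *slots* in its cell. Slots below a cluster node $v$ belong to cells that meet $W_v$.

In each terminal $a$, match $\min\{N_a,N'_a\}$ arms of $S_a$ to distinct slots at or below $a$. This leaves $|D_a|$ unmatched arms if $D_a<0$, and $D_a$ unmatched slots if $D_a>0$. Let $F_w$ be the number of matched arms in $S_w$.

Call $w$ *rich* if $F_w\ge36L^2|D_w|$, and *poor* otherwise. If $v$ is heavy, then (3) shows that the sum of $|D_a|$ over the terminals below $v$ is at most $2L^{-3}\bar N_v$. Hence
$$F_v\ge\bar N_v/2\qquad\text{and}\qquad|D_v|\le4L^{-3}F_v.$$
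Since $L\ge144$, every heavy node is rich.

A terminal has $\bar N_a=F_a+|D_a|$. So every rich node satisfies $\bar N_w\le2F_w$. A poor terminal $a$ with parent $v$ satisfies $\bar N_a\le37L^2|D_a|$, and (B1) gives
$$\phi_v|D_a|\le37L^2\epsilon.\tag{4}$$

For each rich $w$, choose a cell $\gamma_w$ to whose slots at least $F_w/9$ arms of $S_w$ are matched. These arms form the *pool* $P_w$. A poor terminal inherits the cell and the pool of its parent. Every terminal then has $|P_a|\ge4L^2|D_a|$. For a poor terminal this follows from (3) and $F_v\ge\bar N_v/2$.

**Step 3: transfers.** Let $e_\gamma$ be the unit vector of cell $\gamma$. Since $D$ is additive along the tree and vanishes at the root,
$$\sum_{a\text{ terminal}}D_ae_{\gamma_a}=\sum_{w\ne\text{root}}D_w\big(e_{\gamma_w}-e_{\gamma_{\mathrm{parent}(w)}}\big).\tag{5}$$
A nonzero term on the right comes from a rich $w$, and represents moving $|D_w|$ arms from one cell to another. Group these terms by the ordered pair of source and destination cells. There are at most 72 groups. In each group, pick the node $w$ with the largest $|D_w|$, let $v$ be its parent, and let $s\le L|D_w|$ be the total number of arms to be moved.

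Make a list containing $P_w$ and $P_v$ for each group, and $P_a$ for each terminal with $D_a>0$. The list has at most $2L$ entries. Process them in increasing order of size, and reserve $\lfloor|P|/(2L)\rfloor$ arms from each entry $P$. These reserved sets can be taken disjoint, because at most $(2L-1)|P|/(2L)$ arms are reserved before $P$ is processed.

For each group, take
$$V=\lfloor F_w/(18L)\rfloor\ge F_w/(36L)\ge s$$
arms from each of its two reserved sets. Let $A$ be those matched to the source cell, and $B$ those matched to the destination cell. This defines a transfer $(A,B,s)$. For each terminal with $D_a>0$, call $D_a$ of its reserved arms its *fillers*.

**Step 4: the vector $x$.** Give every arm a target cell, as follows.

- The fillers of $a$ go to the cells of the unmatched slots of $a$, one per slot.
- The unmatched arms of $a$ go to $\gamma_a$.
- Every other arm goes to the cell of its own slot.

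If $y_i$ already lies in its target cell, put $x_i=y_i$. This includes the fillers and unmatched arms of rich original leaves, and the matched non-fillers of all original leaves. Each remaining arm is of one of two types.

- It is a filler or an unmatched arm of a poor terminal with parent $v$. Then $y_i\in W_v$ and the target cell meets $W_v$, so we choose $x_i$ in their intersection. By (4), these arms cost at most $37L^3\epsilon$ in total.
- It belongs to $S_a$ for a light terminal $a$, and its target cell meets $W_a$. We choose $x_i$ in their intersection. These arms cost at most $\sum_{a\text{ light}}\phi_aN_a\le1/4$.

The cell counts of $x$ equal those of $z$ minus the left side of (5). In every outcome the transfers add the right side of (5), so the outcome has the cell counts of $z$.

Finally, in the transfer built from $w$ and $v$, all the values $x_i,y_i$ with $i\in A\cup B$ lie in $W_v$. By (B1) and $\bar N_w\le2F_w$, its cost is at most
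$$\phi_v\big(1+36L^3D_w^2/F_w\big)\le73L^3\epsilon.$$
The total cost is at most $1/4+(37+72\cdot73)L^{-6}<1$. ∎

### B.2 Sample Complexity Analysis

Suppose $2^J\ge CJ^{13}H$ for a large $C$, and consider a trial with its limit of $2^J$ pulls removed. Condition (B2) holds because, at level $J$,
$$\phi_vN_v\le25\cdot4^{-J}\sum_{i\in S_v}b_i\le\epsilon.$$

Let $K=576\lambda/\epsilon$. Call a pull of arm $i$ at level $j$ *useful* if $u_i\le Kb_i4^{-j}$. We claim that every round contains a useful pull.

Suppose that a round has none. One of its two plausible instances, say $z$, has $n_1(z)\ne n_1(y)$. Consider a node $v=(j,\kappa)$ of $\mathcal T(\mathcal C(z))$ with $j<J$. If $p_v=1$, all its children have $D_w=0$.

Otherwise $p_v=u_i$ for an arm $i$ at some level $l\le j$ whose interval contains a cut of $\kappa$. By minimality of $u_i$, this arm is selected in the round. Its pull is not useful, and $\operatorname{diam}(W_v\cup\{y_i\})\le6\cdot2^{-l}$. Therefore
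$$1\ge p_v>Kb_i4^{-l}\ge K\phi_v/36=16\lambda\phi_v/\epsilon.$$
In particular $\phi_v\le\epsilon$. For a child $w$, both $N_w$ and $N'_w$ lie in $\mathcal I_w$, so
$$D_w^2\le4\bar N_w\Big(\sqrt{N'_w}-\sqrt{N_w}\Big)^2\le\frac{16\lambda\bar N_w}{p_v}\le\frac{\epsilon\bar N_w}{\phi_v}.$$
Thus (B1) holds. Lemmas 1 and 3 now give a decisive perturbation of cost less than $1$. This contradicts the sufficiency of $b$ and proves the claim.

The number of useful pulls is at most
$$\sum_i\sum_{j<J}t_{j+1}\mathbf 1\{u_i\le Kb_i4^{-j}\},$$
whose expectation is at most $32\lambda JK\sum_ib_i=O(J^{12}H)$. A round has at most $8J$ pulls. By Markov's inequality, line 2 uses $O(J^{13}H)$ pulls, except on a further event of probability $0.01$.

In line 4, arm $i$ is decided once $2^{1-j}<\Gamma_i$. This happens by level $J$, since $\Gamma_i^{-2}\le H$. So lines 1 and 4 use $O(\lambda\sum_i(1+\Gamma_i^{-2}))=O(JH)$ pulls. Altogether, the trial returns $S_o$ within $2^J$ pulls with probability at least $0.98$.

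The condition $2^J\ge CJ^{13}H$ holds for all $J\ge J^*$, where $2^{J^*}=O(H\log^{13}H)$. By Hoeffding's inequality, each such stage fails to stop with probability at most $\delta/(4J^2)\le1/16$. Stage $J$ uses $O(2^J\log(J/\delta))$ pulls. Summing over the stages gives $O(2^{J^*}\log(J^*/\delta))$ pulls, both in expectation and with probability at least $1-\delta$. ∎

## C Comparison to Previous Work: Proof of Proposition 1

Let $\alpha=1/(20k)$. Call arm $i$ *exceptional* for a vector $x'$ if $|x'_i-y_i|>\alpha\Delta_i^*$.

**Lemma 4.** *Suppose at most $s<m$ arms are exceptional. Suppose also that $y_{(m\pm s)}$ are within $\alpha\Delta$ of $y_{(m)}$, and $\mathrm{AD}_{(m\pm s)}$ are within $\alpha\Delta$ of $\mathrm{AD}_{(m)}$. Then $|\theta(x')-\theta(y)|\le0.3\Delta$, and every non-exceptional arm stays strictly on its side of the threshold.*

*Proof.* The maps $t\mapsto t\pm\alpha\max\{\Delta,\operatorname{dist}(t,\mathcal C(y))\}$ are increasing. So if $t$ is within $\Delta$ of a cut, a non-exceptional arm crosses $t$ by at most $\alpha\Delta$.

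Hence at least $m$ arms have $x'_i\ge y_{(m)}-2\alpha\Delta$, and at least $m$ have $x'_i\le y_{(m)}+2\alpha\Delta$. So the median moves by at most $2\alpha\Delta$. In the same way, the median of the numbers $|x'_i-y_{(m)}|$ is within $2\alpha\Delta$ of $\mathrm{AD}_{(m)}$, so the MAD moves by at most $4\alpha\Delta$. The threshold therefore moves by at most $(2+4k)\alpha\Delta\le0.3\Delta$. The last claim follows from $\Delta\le\Delta_i^*\le|y_i-\theta(y)|$. ∎

Consider an outcome $x'$ of a perturbation of cost less than $1$. For each arm $a$, both $y_a$ and $x'_a$ lie in one of the sets $W$ appearing in (1). Let $\omega=\operatorname{diam}W$. If $a$ is exceptional, then $\omega>\alpha\Delta_a^*\ge\alpha\Delta$. Since $\Delta_i^*\le\Delta_a^*+|y_i-y_a|$, it follows that
$$\operatorname{diam}(W\cup\{y_i\})\ge\max\{\omega,\ \alpha\Delta_i^*/2\}\quad\text{for all }i.\tag{6}$$

**General bound.** Take $b_i=1+4/(\alpha\Delta_i^*)^2$. By (6), an exceptional arm would force $\phi_b(W)\ge1$. So there is none, and Lemma 4 with $s=0$ shows that $b$ is sufficient. Since $\Gamma_i\ge\Delta_i^*$, the bound follows.

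**The examples.** Take $b_i=100+C/(n\Delta^2)$ in (a), and $b_i=100+C/(n\Delta^2\Delta_i^*)$ in (b). In both cases add $C/\Delta^2$ to the budget of the outlier. These budgets have the stated totals, and $\sum_i\Gamma_i^{-2}=O(n)$. A cost below $1$ implies that no arm moves by more than $0.1$ and that the outlier is not exceptional.

In (a), a set $W$ as in (6) has $\phi_b(W)\ge C\alpha^2/n$. So $O(n/C)$ untransferred arms are exceptional, and a transfer that creates an exceptional arm moves $O(n/\sqrt C)$ arms.

In (b), (6) gives $\phi_b(W)\ge C\alpha\omega/(2n\Delta^2)$. So $O(n\Delta/C)$ untransferred arms are exceptional. A transfer that creates an exceptional arm has $|A|=O(n\omega)$, and so it moves $O(n\Delta/\sqrt C)$ arms.

For large $C$, Lemma 4 applies in both cases. The outlier remains above the threshold, and all other arms remain at most $2.1$, which is below it. So $b$ is sufficient. The values of $\sum_i(\Delta_i^*)^{-2}$ follow by direct summation. ∎

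## D Lower Bound: Proof of Theorem 3

Take a $\delta$-PAC algorithm whose expected number of pulls, averaged over relabelings of $y$, is $T\in[n,\infty)$. Precede it by a uniformly random relabeling, which makes it symmetric in the arms. Halt it without an answer if it would exceed $10T$ pulls. On $y$ it then returns $S_o$ with probability at least $0.8$. On every instance it returns a wrong set with probability at most $0.1$.

Let $T_i$ and $Y_i$ be the number of pulls and the total reward of arm $i$. For any $x\in\mathbb R^n$, the law $P_x$ of the run satisfies
$$\frac{dP_x}{dP_0}=\prod_if_i(x_i),\qquad f_i(t)=\exp(tY_i-t^2T_i/2).$$
Put $g=\lceil C_1\log T\rceil$ and $\eta=e^{-g/16}$. By taking $C_1$ large, we make $gT\eta$ smaller than any constant needed below.

### D.1 Supporting Lemmas

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $h^2$ is jointly convex and that $\mathrm{TV}^2\le h^2\le\mathrm{KL}$. We allow stopping after the next arm is chosen and before its reward is seen.

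**Lemma 5.** *Consider any algorithm with a bounded number of pulls, and let $\Sigma=\sum_iT_i(x_i-x'_i)^2$.*

1. *If an event $E$ is determined at a stopping time, and on $E$ we have $\Sigma\le2/g$ at that time, then $P_x(E)\le eP_{x'}(E)+\eta$.*
2. *$h^2(P_x,P_{x'})\le5\,\mathbb E_x\min\{1,\Sigma\}$.*
3. *Let $Q\ll P$ be probability measures, $\Lambda=dQ/dP$ and $K\ge1$. If $F=\{\Lambda>2K\}$ satisfies $Q(F)\le KP(F)+\beta$, then for $0\le q\le1/2$,*
$$-\mathbb E_P\log(1-q+q\Lambda)\le6Kq^2h^2(P,Q)+2q\beta.$$

*Proof.* (1) We have $\log(dP_x/dP_{x'})=M+\Sigma/2$, where $\exp(tM-t^2\Sigma/2)$ is a $P_x$-martingale for each $t$. Taking $t=g/4$ gives $P_x(M\ge1/2,\ \Sigma\le2/g)\le\eta$. On the rest of $E$, the likelihood ratio is at most $e$.

(2) Stop just before $\Sigma$ would exceed $1$, and let $F$ be the event that this happens. Let $h_0$ be the Hellinger distance between the stopped runs, and let $\mu=\mathbb E_x\min\{1,\Sigma\}$. The chain rule for KL gives $h_0^2\le\mu/2$. Also $P_x(F)\le\mu$ and $P_{x'}(F)\le2P_x(F)+2h_0^2$. Hence $h^2\le h_0^2+P_x(F)+P_{x'}(F)\le5\mu$.

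(3) Let $u=q(\Lambda-1)\ge-1/2$. The left side equals $\mathbb E_P[u-\log(1+u)]$. Outside $F$, the integrand is at most $u^2\le6Kq^2(\sqrt\Lambda-1)^2$. On $F$ it is at most $q\Lambda$, and $Q(F)\le Q(F)/2+\beta$ gives $Q(F)\le2\beta$. ∎

Set $b_i=\mathbb E_yT_i+T/n$. Then $b_i\ge1$ and $\sum_ib_i\le2T$.

**Lemma 6.** *If $y_a\in W$ and $\omega=\operatorname{diam}W$, then $\mathbb E_y\min\{1,g\omega^2T_a\}\le4g\,\phi_b(W)$.*

*Proof.* Assume $\omega>0$. Fix $i$ and let $d=\operatorname{diam}(W\cup\{y_i\})$. For $i\ne a$ and $t<1/(gd^2)$, let $E_a$ and $E_i$ be the events that $a$, respectively $i$, is the first of these two arms to exceed $t$ pulls.

Apply Lemma 5(1) just before that pull, comparing $y$ with the vector in which $y_a$ and $y_i$ are exchanged. By symmetry, $P_y(E_a)\le eP_y(E_i)+\eta$. Thus
$$P_y(T_a>t)\le(1+e)P_y(T_i>t)+\eta,$$
which is trivially true for $i=a$ as well. Integrating over $t<\min\{1/(gd^2),10T\}$ gives
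$$\mathbb E_y\min\{1,gd^2T_a\}\le gd^2\big((1+e)\mathbb E_yT_i+10T\eta\big)\le4gd^2b_i.$$
Now use $\omega\le d$ and minimize over $i$. ∎

### D.2 Hiding One Transfer

Fix $x\in\mathbb R^n$ and a transfer $(A,B,s)$. Let $V=|A|$ and $U=A\cup B$, and let $\omega\ge\operatorname{diam}\{x_i:i\in U\}$. Put
$$\Psi=\sum_{i\in U}\min\{1,g\omega^2T_i\},\qquad f_U(x)=\prod_{i\in U}f_i(x_i).$$

**Lemma 7.** *There is a universal $c>0$ with the following property. Suppose that $p$ satisfies*
$$\omega^2T\le pn\qquad\text{and}\qquad p(1+s^2/V)\le c\,g^{-3}n^{-1/11}.\tag{7}$$
*Then there are a group $\Pi$ of permutations of $U$ and a random outcome $x'$ of the transfer such that, with $\pi$ uniform on $\Pi$, the ratio $Z=\mathbb E_{x',\pi}f_U(\pi x')/\mathbb E_\pi f_U(\pi x)$ satisfies*
$$\mathbb E_x(1-Z)_+\le P_x(\Psi>pV)+10^{-3}.$$

*Proof.* The case $\omega=0$ is trivial. Otherwise, halt the algorithm just before $\Psi$ would exceed $pV$. The new algorithm is symmetric under permutations of $U$, and it agrees with the old one on $\{\Psi\le pV\}$. So it suffices to show $\mathbb E_x(1-Z)_+\le10^{-3}$ for the new algorithm.

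Let $R=\lfloor V/(2g)\rfloor$. We fix a large constant $C_2$, and then take $c$ small.

If $R<2C_2s$, then $V\le6C_2gs$, so $pV=O(g^2ps^2/V)=O(c)$. Take $\Pi$ trivial and any fixed outcome $x'$. Lemma 5(2) gives $\mathbb E_x(1-Z)_+=\mathrm{TV}(P_x,P_{x'})\le\sqrt{5pV}$, as required. From now on assume $q:=C_2s/R\le1/2$. In particular $R\ge V/(4g)$.

**Step 1: blocks.** Sort $B$ by the values $x_i$, and take $2R$ consecutive runs of $g$ arms. Their diameters sum to at most $\omega$, so at least $R$ runs have diameter at most $\omega/R$. Attach a different arm $a\in A$ to each of $R$ such runs $B_G$, forming *blocks* $G=B_G\cup\{a\}$.

In each block fix $a'\in B_G$, and let $x^G$ be $x$ with $x_a$ replaced by $x_{a'}$. Let $\Pi$ permute arms within blocks. The outcome $x'$ makes this replacement in $s$ blocks chosen uniformly at random.

Let $P^G$ and $Q^G$ be the averages of $P_{\pi x}$ and $P_{\pi x^G}$ over permutations $\pi$ of $G$, and let $\Lambda_G=dQ^G/dP^G$. Each $\Lambda_G$ is $\Pi$-invariant. So the $\Lambda_G$ have the same joint law under $P_x$ and under any average of the $P_{\pi x}$ with $\pi\in\Pi$. The likelihood factorizes over blocks, so $Z=Z_s$, where
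$$Z_j=\binom Rj^{-1}\sum_{|\mathcal G|=j}\ \prod_{G\in\mathcal G}\Lambda_G,\qquad\mathbb E_xZ_j=1,$$
and $\mathcal G$ runs over sets of blocks. By convexity and Lemma 5(2),
$$\sum_Gh^2(P^G,Q^G)\le5\,\mathbb E_x\Psi\le5pV.\tag{8}$$

**Step 2: prescribed arms are rarely all examined.** Call $i\in U$ *opened* if $g\omega^2T_i\ge1$, and *resolved* if $g(\omega/R)^2T_i\ge1$. At most $pV\le V$ of the $2V$ arms are opened. Let $r_j$ be the largest $P_{x^G}$-probability that a prescribed set of $j$ arms of $U$ is opened.

Fix such a set $O$ and an arm $i\in O$. For $l\in U\setminus O$, let $E_{i,l}$ be the event that $i$ becomes opened at a time when all of $O\setminus\{i\}$ is opened and $l$ is not. Let $E_{l,i}$ be the event that $l$ becomes opened at a time when all of $O\setminus\{i\}$ is opened and $i$ is not. Exchanging $i$ and $l$ in Lemma 5(1) gives
$$P_{x^G}(E_{i,l})\le eP_{x^G}(E_{l,i})+\eta.$$
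If all of $O$ is opened and $i$ is last, then $E_{i,l}$ holds for at least $V$ values of $l$. On the other hand, $E_{l,i}$ holds for at most $pV$ values of $l$, and only if all of $O\setminus\{i\}$ is opened. Summing over $l$ and $i$ gives $r_j\le j(ep\,r_{j-1}+2\eta)$. Since $egp\le1/e$ by (7),
$$r_2=O(p^2+\eta),\qquad r_g\le e^{-g}+4g\eta=O(g\eta).\tag{9}$$

**Step 3: the tail of $\Lambda_G$.** Write $(a\,l)x$ for $x$ with coordinates $a$ and $l$ exchanged. On each of the following $g+1$ events, Lemma 5(1) compares $x^G$ with a relabeling of $x$ within $G$.

- Arm $a$ is unopened: compare with $x$.
- Arm $a'$ is unopened: compare with $(a\,a')x$, which differs from $x^G$ only at $a'$.
- For a given $l\in B_G\setminus\{a'\}$, arm $l$ is unopened and $a$ is unresolved: compare with $(a\,l)x$. This differs from $x^G$ by at most $\omega$ at $l$ and by at most $\omega/R$ at $a$.

Let $\beta_G$ be the $P_{x^G}$-probability that none of these events occurs. Every event $F$ that is invariant under permutations of $G$ then satisfies
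$$Q^G(F)\le e(g+1)P^G(F)+(g+1)\eta+\beta_G.\tag{10}$$

We bound $\beta_G$ in two ways. First, if none of the events occurs, then $a$ and $a'$ are both opened. So $\beta_G\le r_2$.

Second, if none occurs, then either all of $B_G$ is opened, or $a$ becomes resolved while some $l\in B_G$ is unopened. In the latter case, compare with $(a\,l)x$ just before the resolving pull. Lemma 5(1) and symmetry give
$$\beta_G\le r_g+\sum_{l\in B_G}\big(eP_x(l\text{ is resolved})+\eta\big).$$
There are at most $10T$ pulls, so at most $10Tg\omega^2/R^2\le10gpn/R^2$ arms are resolved. Combining the two bounds with (9),
$$q\sum_G\beta_G=O\Big(s\min\Big\{p^2,\ \frac{g^4pn}{V^3}\Big\}+ng\eta\Big).$$
Bound the minimum by the geometric mean with weights $5/6$ and $1/6$. By (7),
$$s\min\Big\{p^2,\frac{g^4pn}{V^3}\Big\}\le g^{2/3}\Big(\frac{s^2p}V\Big)^{1/2}p^{4/3}n^{1/6}\le g^{2/3}\big(cg^{-3}n^{-1/11}\big)^{11/6}n^{1/6}\le c.$$

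**Step 4: changing blocks independently.** Let $\tilde Z=\prod_G(1-q+q\Lambda_G)$, which has mean $1$. Lemma 5(3), together with (8), (10) and Step 3, gives
$$-\mathbb E_x\log\tilde Z=O(gq^2pV+c+ng\eta)=O(c+ng\eta).$$
The last step uses $gq^2pV=O(g^3ps^2/V)$ and (7). By Pinsker's inequality, $\mathbb E_x(1-\tilde Z)_+\le10^{-4}$ when $c$ is small and $C_1$ is large.

**Step 5: changing exactly $s$ blocks.** We have $\tilde Z=\sum_j\mu_jZ_j$, where $\mu_j$ are the $\mathrm{Bin}(R,q)$ probabilities. Maclaurin's inequality states that $Z_j^{1/j}$ is nonincreasing in $j\ge1$. So if $Z_s<1$, then $Z_j\le Z_s$ for all $j\ge s$. Consequently, in all cases,
$$(1-Z_s)_+\le(1-\tilde Z)_++\sum_{j<s}\mu_jZ_j.$$
The last sum has expectation $\mathbb P(\mathrm{Bin}(R,q)<s)\le4/C_2$, by Chebyshev's inequality. This proves the lemma. ∎

### D.3 Completing the Proof

We claim that $b'=C_3g^4n^{1/11}b$ is sufficient when $C_3$ is large. Suppose instead that some decisive perturbation, with vector $x$, costs less than $1$ under $b'$. By Lemmas 5(2) and 6,
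$$\mathrm{TV}(P_y,P_x)^2\le20g\sum_i\phi_b(\{x_i,y_i\})\le10^{-6}.$$

For each transfer, let $W$ be its set in (1). Put $\omega=\operatorname{diam}W$ and $p=8000g\,\phi_b(W)$. The first condition of (7) holds because $b_i\ge T/n$, and the second follows from the bound on the cost. Lemma 6 and Markov's inequality give $P_y(\Psi>pV)\le10^{-3}$, so $P_x(\Psi>pV)\le2\cdot10^{-3}$. Lemma 7 then gives $\mathbb E_x(1-Z)_+\le3\cdot10^{-3}$.

Draw the permutations and outcomes of Lemma 7 independently for all transfers. Let $\bar P$ and $\bar Q$ be the resulting averages of $P_{\pi x}$ and $P_{\pi x'}$. The transfers use disjoint sets of arms, so $d\bar Q/d\bar P$ is the product of their ratios $Z$. Each ratio is invariant under these permutations. Hence
$$\mathrm{TV}(\bar P,\bar Q)\le\sum_{\text{transfers}}\mathbb E_x(1-Z)_+\le0.216.$$

Let $E$ be the event that the algorithm returns a set of size $n_1(y)$. It is invariant under relabeling, so $\bar P(E)=P_x(E)\ge0.799$. The perturbation is decisive, so $\bar Q(E)\le0.1$. This is a contradiction. Thus $b'$ is sufficient, and $\sum_ib'_i=O(n^{1/11}g^4T)$.

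It remains to bound $\sum_i\Gamma_i^{-2}$. Let $a$ be an arm on the other side of $\theta(y)$ with $|y_a-y_i|=\Gamma_i$. Exchanging $i$ and $a$ changes $S_o$, so the two laws are at total variation distance at least $0.7$. Lemmas 5(2) and 6 give
$$0.49\le40g\,\phi_b(\{y_i,y_a\})\le40g\,b_i\Gamma_i^2.$$
Hence $\sum_i\Gamma_i^{-2}=O(gT)$, and $H(y)=O(n^{1/11}T\log^4T)$. Taking the infimum over algorithms proves the theorem. ∎

## E Optimality of the Exponent: Proof of Theorem 4

### E.1 The Instances

Put
$$V=\lceil n^{4/11}\rceil,\quad s=\lceil\sqrt V\rceil,\quad\nu=\lfloor V/2+10\sqrt V\rfloor,\quad\omega=1/n,\quad\sigma=\omega/V.$$
The *sites* are $z_i=\omega+i\sigma$ for $1\le i\le V$. For $\xi\in\{0,1\}^V$, the vector $y^\xi$ has the following arms.

| Role | Number | Mean |
|---|---|---|
| low | $\nu$ | $-2$ |
| anchor | $2$ | $-1$ |
| central | $m-2$ | $\xi_iz_i$ for the first $V$, and $0$ for the rest |
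| test | $1$ | $k+(k+1)\omega/2$ |
| high | $m-2-\nu$ | $2k+2$ |

The median $\mu$ is the $(\nu+1)$-th largest central mean. At most $m-1$ arms are closer to $\mu$ than the anchors, and at least $m$ arms are no farther. So the MAD is $1+\mu$, and $\theta=k+(k+1)\mu$.

Let $X=\sum_i\xi_i$. If $X\le\nu$, then $\mu=0$ and the test arm is an outlier. If $X>\nu$, then $\mu>\omega$ and it is not. In both cases $y^\xi$ is an instance. Call $\xi$ *slack* if $X\le\nu-s$.

### E.2 Every Algorithm Is Slow on Some Slack Instance

Suppose that the averaged expected number of pulls is at most $T$ for every slack $\xi$. Symmetrize the algorithm and halt it at $10T$ pulls, as in Appendix D.

Let $P$ be the law of the run when the $\xi_i$ are independent fair bits. Let $Q$ be its law when they are independent with mean $(1+q)/2$, where $q=40/\sqrt V$. By Chebyshev's inequality, $\xi$ is slack with probability at least $0.99$ in the first case, and $X>\nu$ with probability at least $0.99$ in the second. So the test arm is returned with probability at least $0.79$ under $P$, and at most $0.11$ under $Q$. Pinsker's inequality gives $\mathrm{KL}(P,Q)\ge0.9$.

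On the other hand,
$$\frac{dQ}{dP}=\prod_{i\le V}(1-q+q\Lambda_i),\qquad\Lambda_i=\frac{2f_i(z_i)}{f_i(0)+f_i(z_i)}\le2.$$
Here $\Lambda_i=dP^i/dP$, where $P^i$ is the law of the run under the first prior given $\xi_i=1$.

If $\xi_i=0$, arm $i$ shares its mean with at least $n/4$ arms. By symmetry, it is pulled at most $40T/n$ times in expectation. Convexity and $h^2\le\mathrm{KL}$ give $h^2(P,P^i)=O(\omega^2T/n)$. Lemma 5(3), with $K=1$ and $\beta=0$, now yields
$$\mathrm{KL}(P,Q)=O(q^2V\omega^2T/n)=O(T/n^3).$$
Hence $T\ge cn^3$.

### E.3 Every Slack Instance Has a Fast Algorithm

Fix a slack $\xi$, and call the $X$ sites with $\xi_i=1$ *occupied*. Let $\ell=\log(n/\delta)$ and $\zeta=\omega/100$. To *estimate an arm to accuracy $\varepsilon$* means to average $O(\ell/\varepsilon^2)$ fresh rewards, so that the error exceeds $\varepsilon$ with probability at most $\delta n^{-10}$. To *screen* an arm means to estimate it to accuracy $\zeta/2$ and discard it if the estimate lies in $[-\zeta/2,\zeta/2]$.

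The algorithm runs three checks.

1. **Roles.** Estimate all arms to accuracy $0.1$ and assign the five roles by rank. Fail unless every estimate is within $0.2$ of its value in the table, using $0$ for central arms. Then estimate the anchors and the test arm to accuracy $\zeta/2$. Fail unless these estimates are within $\zeta/2$ of their values in the table.
2. **Positions.** Choose each central arm independently with probability $p_1=\min\{1,C\ell/s\}$, and screen the chosen arms. Estimate the survivors to accuracy $\sigma/20$. Fail unless each of these estimates is within $\sigma/20$ of an occupied site.
3. **Collisions.** Choose each central arm independently with probability $p_2=\min\{1,\sqrt{C\ell/s}\}$, screen the chosen arms, and make the survivors active. Let $\varepsilon$ run through $\omega,\omega/2,\dots$, down to the first value at most $\sigma/10$. For each $\varepsilon$, estimate the active arms to accuracy $\varepsilon$, and deactivate those whose estimate is more than $2\varepsilon+\sigma/5$ from all the other estimates. Fail if an arm remains active at the end.

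If all checks pass, return the test arm and the high arms. Otherwise use a fallback. For $j=1,2,\dots$, it estimates all means to accuracy $2^{-j}$, with total failure probability $\delta8^{-j}$. Once all estimates are more than $(2k+2)2^{-j}$ from the threshold computed from them, it returns the empirical outlier set. Since $\theta$ is $(2k+1)$-Lipschitz in the sup norm, the fallback fails with probability at most $\delta/7$.

**Correctness on every instance.** The checks make $O(n\log n)$ estimates. All of them are accurate except with probability $\delta n^{-8}$, and we assume this.

Suppose check 1 passes. Then the median $\mu$ is the $(\nu+1)$-th largest central mean. If $|\mu|\le\zeta$, the counting in E.1 shows that the MAD is within $2\zeta$ of $1$. So $|\theta-k|\le(2k+1)\zeta$, and the proposed answer is correct.

Suppose instead that $|\mu|>\zeta$. Call a central arm *stray* if its mean is more than $\zeta$ from $0$ and more than $\sigma/10$ from every occupied site. A chosen stray makes check 2 fail. If there are at least $s/2$ strays, then one is chosen with probability at least $1-\delta/4$.

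If there are fewer than $s/2$ strays, then $\mu<-\zeta$ is impossible, so $\mu>\zeta$. Thus more than $\nu\ge X+s$ central means exceed $\zeta$, and more than $X+s/2$ of them lie within $\sigma/10$ of the $X$ occupied sites. There are therefore at least $s/4$ disjoint pairs of arms such that both arms of a pair are near the same site. Check 3 chooses both arms of some pair with probability at least $1-\delta/4$. These two arms survive screening and keep each other active, so the check fails.

The total error probability is less than $\delta$.

**Cost on relabelings of $y^\xi$.** Suppose the estimates are accurate. Then checks 1 and 2 pass, and only arms at sites survive screening. In check 3, a survivor whose nearest other survivor is at distance $d\ge\sigma$ is deactivated once $\varepsilon<d/5$. So check 3 passes too, and this arm costs $O(\ell/d^2)$ pulls. A lone survivor costs $O(\ell/\omega^2)$.

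The expected cost of these runs is at most a constant times
$$\ell\Big(n+\frac{1+(p_1+p_2)n}{\omega^2}+\frac{p_1V}{\sigma^2}+p_2^2\sum_{i\ne j}\frac1{(z_i-z_j)^2}\Big)=O\Big(\frac{\ell^2}{\omega^2}\Big(\frac n{\sqrt s}+\frac{V^3}s\Big)\Big).$$
Both $n/\sqrt s$ and $V^3/s$ are $O(n^{10/11})$, so this is $O(\ell^2n^{3-1/11})$.

The checks never use more than $O(\ell n^4)$ pulls. The fallback stops at the first accurate stage with $2^{-j}<\omega/8$, if not earlier, so it uses $O(\ell n^3)$ pulls in expectation. Runs with an inaccurate estimate have probability at most $\delta n^{-8}$, so they add a negligible amount.

Hence $\mathrm{OPT}(y^\xi,\delta)\le C\,n^{3-1/11}\log^2(n/\delta)$ for every slack $\xi$. Together with E.2, this proves Theorem 4. ∎
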